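# Limits of inference on high-dimensional mean vectors from many small samples under the strongly spiked eigenvalue model

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider testing whether the average of $g$ Gaussian mean vectors in dimension $p$ is zero. Each population has $k$ strongly spiked eigenvalues with its own unknown directions, and supplies a fixed number $n$ of observations. We let $g\to\infty$ with $g^4=o(p)$ and with spikes of larger order than $g^4p^{1/2}$. Compared with an oracle that knows the directions, every test needs, in the worst case, a squared signal larger by the factor $(n-2)/(n-k-2)$ if $n\ge k+3$, by $(k/2)\log g$ if $n=k+2$, and by a factor of order $g$ if $n=k+1$. A smallest-eigenvalue test attains the first two factors exactly. It attains the third in order when the noise covariance is the identity. This requires bounded, nondegenerate noise covariances, well-separated spike directions, and a signal that is not concentrated on those directions. Every test based on Bennett's transformation, including the multi-sample procedure of Ishii, Yata and Aoshima, loses a further unbounded factor in this setting.

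**Keywords** Bennett's transformation · Incidental parameters · Large $p$ small $n$ · Minimax power · Multi-sample problem · Spiked model

## 1 Introduction

Let $x_{i1},\dots,x_{in}$ be a random sample from $N_p(\mu_i,\Sigma_i)$ for $i=1,\dots,g$, the samples being independent. We study the test

$$H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\ne0,\qquad\text{where }\theta=g^{-1}\sum_{i=1}^g\mu_i. \tag{1}$$

The individual means are otherwise unrestricted. Changes of sign reduce any linear function with coefficients $\pm1/g$ to this one. An example is a treatment effect averaged over many strata, each measured a few times.

Bai and Saranadasa (1996) gave a test for a high-dimensional mean when no eigenvalue of the covariance matrix dominates. Nishiyama et al. (2013) treated linear functions of several means by using the transformation of Bennett (1951). With equal sample sizes, this transformation replaces the data by

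$$x_j=g^{-1}\sum_{i=1}^g x_{ij},\qquad j=1,\dots,n. \tag{2}$$

Aoshima and Yata (2018) introduced the strongly spiked eigenvalue (SSE) model, in which $\lambda_{\max}^2(\Sigma)/\mathrm{tr}(\Sigma^2)$ stays away from zero, and proposed projecting out the spike directions. Ishii et al. (2019) developed a one-sample test along these lines. Under their conditions it has the same asymptotic power as if the directions were known. In their Sect. 4.2, they applied it to (1) through (2), with $g$ fixed and $n\to\infty$.

We ask how far this approach can be taken when there are many populations with spikes of their own. Two obstacles appear. First, the $n$ vectors in (2) carry the spikes of all $g$ populations. Second, even with the full data, the directions are incidental parameters in the sense of Neyman and Scott (1948). We show that the first obstacle can be removed, and we determine the cost of the second.

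Suppose that each population has $k$ spikes, and let

$$a_g=\begin{cases}(n-2)/(n-k-2)&\text{if }n\ge k+3,\\ (k/2)\log g&\text{if }n=k+2,\\ g&\text{if }n=k+1.\end{cases} \tag{3}$$

Under the assumptions in Sect. 2.1, unknown directions multiply the smallest detectable $\|\theta\|^2$ by $a_g$. This is asymptotically exact for $n\ge k+2$. For $n=k+1$ and identity noise covariance, it is exact in order. With one spike, four replicates lose a factor of $2$ and triplicates lose $(\log g)/2$. With duplicates, the order of the detectable signal does not decrease at all as populations are added.

Related work on the SSE model concerns one or two populations. Wang and Xu (2018) studied a projection test under spiked covariances. A recent preprint (arXiv:2612.45183) establishes a loss of power relative to known directions in a two-sample problem. Blanchard and Fermanian (2021) gave separation rates for one and two samples with general covariances, without restricting the direction of the signal. We know of no earlier lower bound for (1) with a growing number of differently spiked populations.

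Two features of (3) have classical counterparts with *observed* regressors. The constant $(n-2)/(n-k-2)$ is the loss factor for $k$ Gaussian control variates (Lavenberg et al. 1982). Averages of individual regressions are also known to be irregular when each regression has too few observations (Graham and Powell 2012). Here the regressors are latent, the spikes may be much smaller than the total noise variance, and the bound covers all tests.

Section 2 gives the assumptions and two lower bounds. Section 3 constructs a test that attains the first of them. Auxiliary results are in Appendix 1, and the theorems are proved in Appendix 2.

## 2 Lower bounds for the multi-sample test

### 2.1 Assumptions

We fix $k\ge1$, $n\ge k+1$ and $\alpha\in(0,1/2)$. All limits are taken as $p\to\infty$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\le$ is the positive-semidefinite order. We write $\Phi$ for the standard normal distribution function and $z_\alpha$ for its upper $\alpha$ point. Let

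$$\Sigma_i=B_iB_i^T+\Omega_i,$$

where $B_i$ is $p\times k$ and $\Omega_i\ge0$. Put $q=gk$, $B=[B_1,\dots,B_g]$ and $\bar\Omega=g^{-1}\sum_i\Omega_i$. Let $A$ be the orthogonal projection onto the complement of the column space of $B$, and let

$$\Delta=\|\theta\|^2,\qquad \Delta_*=\|A\theta\|^2,\qquad K_*=\frac{2\,\mathrm{tr}(\bar\Omega^2)}{(gn)^2}.$$

For a sequence $\lambda$ and a constant $C_0\ge2$, we use the following conditions.

**(C-i)** $g\to\infty$, $g^4/p\to0$ and $g^4p^{1/2}/\lambda\to0$.

**(C-ii)** $B_i^TB_i\ge\lambda I_k$ and $\|\Omega_i\|\le C_0$ for all $i$, and $\mathrm{tr}(\bar\Omega^2)\ge p/C_0$.

**(C-iii)** $B^TB\ge\lambda I_q$.

**(C-iv)** $\Delta_*\ge\Delta/C_0$.

Under (C-i) and (C-ii), each $\Sigma_i$ follows the SSE model. The spikes have no upper bound and need not be distinct. Condition (C-iii) says that the populations have well-separated spike directions. Condition (C-iv) corresponds to (A-vi) in Ishii et al. (2019).

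**Remark 1** If $\lambda=p^a$ with any $a>1/2$, then (C-i) holds for $g=\lfloor p^b\rfloor$ with $0<b<\min\{1,a-1/2\}/4$. We do not claim that the exponent $4$ is optimal.

### 2.2 A bound for all tests

The lower bounds hold on a small class. Take any $d_1\ge\dots\ge d_k=2\lambda$, which may depend on $p$, and a fixed $\varepsilon\in(0,1/2)$. Let $D=I_g\otimes\mathrm{diag}(d_1,\dots,d_k)$. We denote by $\mathcal P$ the set of parameters with

$$\Omega_1=\dots=\Omega_g=I_p,\qquad (1-\varepsilon)D\le B^TB\le(1+\varepsilon)D.$$

Let $\mathcal P_0$ be its subset with $\theta=0$. Let $\mathcal P_1(t)$ be its subset with

$$\Delta_*\ge t\,a_gK_*^{1/2}\quad\text{and}\quad\Delta_*\ge(1-\varepsilon)\Delta .$$

These sets satisfy (C-ii) to (C-iv). A sequence of possibly randomized tests $\varphi$ has *level* $\alpha$ if $\limsup\,\sup_{\mathcal P_0}E\varphi\le\alpha$. Such tests may use $D$ and the noise covariance.

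If $B$ were known, the chi-squared test based on $A\sum_{i,j}x_{ij}$ would have power $\Phi(\Delta_*/K_*^{1/2}-z_\alpha)+o(1)$ on $\mathcal P$. Without that knowledge, we have the following result.

**Theorem 1** *Assume (C-i), and let $\varphi$ have level $\alpha$. If $n\ge k+2$, then for every fixed $t>0$,*

$$\limsup_{p\to\infty}\ \inf_{\mathcal P_1(t)}E\varphi\le\Phi(t-z_\alpha).$$

*If $n=k+1$, then*

$$\lim_{t\to0}\ \limsup_{p\to\infty}\ \inf_{\mathcal P_1(t)}E\varphi\le\alpha.$$

**Remark 2** When $n=k+1$, we have $a_gK_*^{1/2}=(2p)^{1/2}/n$ on $\mathcal P$, which does not involve $g$. The corresponding oracle quantity is $(2p)^{1/2}/(gn)$.

### 2.3 A bound for tests based on Bennett's transformation

**Theorem 2** *Assume (C-i). Let $\varphi$ have level $\alpha$ and depend on the data only through (2). For any positive sequence $t$ with*

$$t=o\left(\frac{d_1}{a_g(gp)^{1/2}}\right),$$

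*it holds that $\inf_{\mathcal P_1(t)}E\varphi\le\alpha+o(1)$.*

The ratio $d_1/\{a_g(gp)^{1/2}\}$ diverges under (C-i). Hence no choice of projection, number of spikes or critical value can make a test based on (2) rate-optimal in this setting. This does not conflict with Ishii et al. (2019), whose theory has $g$ fixed.

## 3 A test that attains the bound

### 3.1 Test statistic

Let $N=n-1$. Choose an $n\times n$ orthogonal matrix $O$ whose first column is $n^{-1/2}(1,\dots,1)^T$, and write

$$[x_{i1},\dots,x_{in}]\,O=[y_i,Y_i],\qquad y=\sum_{i=1}^gy_i,$$

where $Y_i$ is $p\times N$. Let $\hat\Pi_i$ be the orthogonal projection onto the span of the $k$ leading eigenvectors of $Y_i^TY_i$, and let $\hat J_i=I_N-\hat\Pi_i$. For $n\ge k+2$, we estimate $\tau_i=\mathrm{tr}(\Omega_i)$ and $\mathrm{tr}(\bar\Omega^2)$ by

$$\hat\tau_i=\frac{\mathrm{tr}(\hat J_iY_i^TY_i)}{N-k},\qquad \hat\psi=\frac{\sum_{i\ne j}\|\hat J_iY_i^TY_j\hat J_j\|_F^2}{g(g-1)(N-k)^2}.$$

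The first is the noise estimate in the noise-reduction method of Yata and Aoshima (2012). For $n=k+1$, no residual degree of freedom remains. In that case we assume $\Omega_i=I_p$ and set $\hat\tau_i=\hat\psi=p$.

We define

$$\hat T=\inf_{w_1,\dots,w_g}\frac{\|y-\sum_iY_iw_i\|^2-\sum_i\hat\tau_i(1+\|w_i\|^2)}{g+\sum_i\|w_i\|^2}, \tag{4}$$

where each $w_i$ runs over the range of $\hat\Pi_i$. This is the smallest eigenvalue of a symmetric matrix of order $q+1$. We test (1) by

$$\text{rejecting }H_0\iff\hat T>z_\alpha(2\hat\psi)^{1/2}. \tag{5}$$

Minimizing a variance ratio goes back to Anderson and Rubin (1949). Its use for controlling size under weak identification is known from Guggenberger et al. (2012).

### 3.2 Size and power

**Theorem 3** *Assume (C-i) and (C-ii). If $n=k+1$, assume also that $\Omega_i=I_p$ for all $i$. Then the test (5) has*

$$\mathrm{Size}\le\alpha+o(1).$$

*Assume (C-iii) and (C-iv) in addition. If $n\ge k+2$, it holds that*

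$$\mathrm{Power}\ge\Phi\left(\frac{\Delta_*}{a_gK_*^{1/2}}-z_\alpha\right)-o(1).$$

*If $n=k+1$, the power tends to one whenever $\Delta_*/(a_gK_*^{1/2})\to\infty$.*

The theorem holds along every parameter sequence satisfying its conditions, so its bounds are uniform. The size statement places no restriction on the angles between the spike directions of different populations. Theorems 1 and 3 give the following result.

**Corollary 1** *Assume (C-i) and $n\ge k+2$. For each fixed $t>0$, the largest limiting minimum power on $\mathcal P_1(t)$ among level $\alpha$ tests is $\Phi(t-z_\alpha)$. The test (5) attains it without using $t$, $D$ or the $\Omega_i$.*

## Appendix 1

We can write

$$y_i=n^{1/2}\mu_i+B_if_i+e_i,\qquad Y_i=B_iF_i+E_i .$$

Here $[f_i,F_i]$ is a $k\times n$ standard Gaussian matrix, the columns of $[e_i,E_i]$ are $N_p(0,\Omega_i)$, and all these variables are independent. Stack the $f_i$ into $f$, and let $F=\mathrm{diag}(F_1,\dots,F_g)$. Define

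$$X=[g^{-1/2}y,Y_1,\dots,Y_g],\qquad G=[g^{-1/2}f,F],\qquad \mathcal E=\Big[g^{-1/2}\sum_ie_i,E_1,\dots,E_g\Big].$$

With $\beta=gn^{1/2}\theta$ and $\iota=(1,0,\dots,0)^T$, we have

$$X=g^{-1/2}\beta\iota^T+BG+\mathcal E. \tag{6}$$

Let $M=(FF^T)^{-1}$ and $R_i=f_i^T(F_iF_i^T)^{-1}f_i$, and put

$$V=g+f^TMf=\sum_i(1+R_i),\qquad \pi_i=\frac{1+R_i}{V},\qquad v=V^{-1/2}\begin{pmatrix}g^{1/2}\\-F^TMf\end{pmatrix}.$$

Then $\|v\|=1$ and $Gv=0$.

### The effective noise level

**Lemma 1** *As $g\to\infty$, we have $\|M\|=O_P(g^2)$, and both $V/(ga_g)$ and its reciprocal are $O_P(1)$. If $n\ge k+2$, then $V/(ga_g)\to1$ and $\sum_i\pi_i^2\to0$ in probability.*

*Proof.* Let $\nu=n-k$. Each diagonal entry of $M$ is distributed as $1/\chi^2_\nu$, and $P(\chi_\nu^2<x)\le x^{1/2}$. A union bound over the blocks of $M$ gives the first claim.

The $R_i$ are independent copies of $\chi_k^2/\chi_\nu^2$, with independent numerator and denominator. We treat three cases.

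If $\nu\ge3$, then $ER_i=k/(\nu-2)$. Hence $V/g\to a_g$ and $\max_iR_i=o_P(g)$.

If $\nu=2$, then
$$P(R_i>x)=1-(1+1/x)^{-k/2}\sim k/(2x),$$
so $\max_iR_i=O_P(g)$. After truncation at $g\log g$, the sum of the $R_i$ has mean $\{1+o(1)\}(k/2)g\log g$ and variance $O(g^2\log g)$. Thus $V/(ga_g)\to1$. In both of these cases, $\sum_i\pi_i^2\le\max_i\pi_i=o_P(1)$.

If $\nu=1$, then $P(R_i>x)\asymp x^{-1/2}$. The bound $V\ge\max_iR_i$ gives $g^2/V=O_P(1)$. Truncation at a large multiple of $g^2$ gives $V/g^2=O_P(1)$. ∎

### Estimation within the populations

Let $\Pi_i$ be the orthogonal projection onto the row space of $F_i$, and let $J_i=I_N-\Pi_i$. Put

$$\rho=\max_i\|\hat\Pi_i-\Pi_i\|,\qquad\lambda_0=\lambda/\|M\|.$$

Lemma 1 and (C-i) give

$$1/\lambda_0=o_P(g^{-2}p^{-1/2}). \tag{7}$$

**Lemma 2** *Assume (C-i), (C-ii) and $n\ge k+2$. Then*

$$\rho=o_P(g^{-3/2}),\qquad \max_i|\hat\tau_i-\tau_i|=O_P\{(gp)^{1/2}\},$$

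$$\sum_i\pi_i(\hat\tau_i-\tau_i)=o_P(p^{1/2}),\qquad \hat\psi/\mathrm{tr}(\bar\Omega^2)=1+o_P(1).$$

*Proof.* Let $P_i$ project onto the column space of $B_i$, and let $H_i=E_i^TE_i-\tau_iI_N$. By second moments and a union bound,

$$\kappa=\max_i\max\{\|P_iE_i\|,\ p^{-1/2}\|H_i\|\}=O_P(g^{1/2}).$$

Let $u$ be a unit eigenvector of $Y_i^TY_i-\tau_iI_N$ for one of its $N-k$ smallest eigenvalues, say $\ell$. The Courant–Fischer formula, applied to the kernel of $F_i$, gives $\ell\le\kappa p^{1/2}$. Put $a=\Pi_iu$ and $z=B_iF_iu$. Then $\|a\|\le\min\{1,\|z\|/\lambda_0^{1/2}\}$. Multiplying the eigenvalue equation by $a^T$ gives

$$\|z\|^2+z^TE_i(u+a)+a^TH_iu=\ell\|a\|^2 .$$

Hence $\|z\|^2\le2\kappa\|z\|+2\kappa p^{1/2}\|a\|$, and so

$$\|z\|\le\eta:=2\kappa\{1+(p/\lambda_0)^{1/2}\}. \tag{8}$$

By (7) and (C-i), $\eta^2=o_P(p^{1/2}/g)$. Since $\Pi_i$ and $\hat\Pi_i$ have equal rank,

$$\|\hat\Pi_i-\Pi_i\|=\|\Pi_i\hat J_i\|\le(N/\lambda_0)^{1/2}\eta .$$

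This proves the claim on $\rho$.

Next, (8) gives, uniformly in $i$,

$$(N-k)(\hat\tau_i-\tau_i)=\mathrm{tr}(J_iH_i)+O(\eta^2+\rho\kappa p^{1/2})=\mathrm{tr}(J_iH_i)+o_P(p^{1/2}).$$

Given $(f,F)$, the variables $\mathrm{tr}(J_iH_i)$ are independent, with mean zero and variance $O(p)$. Together with $\sum_i\pi_i^2=o_P(1)$, this proves both claims on $\hat\tau_i$.

Finally, write $Y_i\hat J_i=B_iF_i\hat J_i+E_i\hat J_i$. By (8), for a constant $C$,

$$\|\hat J_iY_i^TY_j\hat J_j-J_iE_i^TE_jJ_j\|_F\le C\{\eta^2+\eta\|P_iE_j\|_F+\eta\|P_jE_i\|_F+\rho\|E_i^TE_j\|_F\}.$$

The root mean square of the right side over $i\ne j$ is $O_P(\eta^2+\eta+\rho p^{1/2})=o_P(p^{1/2})$. It therefore suffices to study the version of $\hat\psi$ formed from $J_iE_i^TE_jJ_j$. Given $F$, its mean is $\mathrm{tr}(\bar\Omega^2)+O(p/g)$. Its variance is $O(p^2/g)$, because each summand has second moment $O(p^2)$ and summands with disjoint indices are independent. ∎

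When $n=k+1$ and $\Omega_i=I_p$, the conclusions of Lemma 2 hold with zero error.

### The leading term

Let

$$\hat L=\mathrm{diag}\Big(g^{-1}\sum_i\hat\tau_i,\ \hat\tau_1I_N,\dots,\hat\tau_gI_N\Big),\qquad W=\mathcal E^T\mathcal E-\hat L .$$

**Lemma 3** *Under the assumptions for the size statement in Theorem 3,*

$$\|W\|=O_P(gp^{1/2}),\qquad \frac{v^TWv}{\{2\,\mathrm{tr}(\bar\Omega^2)\}^{1/2}}\Rightarrow N(0,1).$$

*Proof.* The matrix $\mathcal E^T\mathcal E$ has $O(g^2)$ entries, each with variance $O(p)$. Its mean is $\hat L$ with each $\hat\tau_i$ replaced by $\tau_i$. The first claim follows from Lemma 2.

Given $(f,F)$, the vector $\mathcal Ev$ is $N_p(0,\Omega_\pi)$, where $\Omega_\pi=\sum_i\pi_i\Omega_i$. Also, $v^T\hat Lv=\sum_i\pi_i\hat\tau_i$. By Lemma 2,

$$v^TWv=\|\mathcal Ev\|^2-\mathrm{tr}(\Omega_\pi)+o_P(p^{1/2}).$$

If $n=k+1$, then $\Omega_\pi=\bar\Omega=I_p$. Otherwise, note that the $\pi_i$ are exchangeable and sum to one, so their covariances are nonpositive. Since $\mathrm{tr}(\Omega_i\Omega_j)\ge0$, Lemma 1 gives

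$$E\|\Omega_\pi-\bar\Omega\|_F^2\le C_0^2\,p\,E\sum_i\pi_i^2=o(p).$$

Thus $\mathrm{tr}(\Omega_\pi^2)/\mathrm{tr}(\bar\Omega^2)\to1$ in probability. As $\|\Omega_\pi\|\le C_0$, Lyapunov's theorem applies conditionally on $(f,F)$. ∎

## Appendix 2

### Proof of Theorem 1

We use a mixture over signals, as in Baraud (2002), together with a least favourable change of nuisance parameters in the spirit of Stein (1956). The change that we need depends on the latent scores $(f,F)$, whereas a prior on $B$ cannot depend on them. Step 3 shows that the change nevertheless leaves the joint law almost unchanged.

*Step 1: the priors.* Let $\Xi$ be a symmetric $q\times q$ matrix with independent $N(0,g^{-4})$ entries on and above the diagonal. Then $\|\Xi\|=O_P(1/g)$. Define

$$\Gamma(\Xi)=p^{-1}D^{1/2}\big(I_q+\Xi\,1\{\|\Xi\|\le1/2\}\big)D^{1/2}.$$

Note that $\|\Gamma(\Xi)^{-1}\|\le p/\lambda$ for every $\Xi$. Given $\Xi$, draw the rows of $B$ independently from $N_q(0,\Gamma)$, where $\Gamma=\Gamma(\Xi)$.

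Fix $t'>t$ and put $\delta=t'ga_g(2/p)^{1/2}$. Under hypothesis $h\in\{0,1\}$, draw $\beta\sim N_p(0,h\delta I_p)$ independently of $(\Xi,B)$. Since $q^2/p\to0$, we have

$$\|D^{-1/2}B^TBD^{-1/2}-I_q\|=o_P(1).$$

Under $h=1$, we also have $\Delta=\{1+o_P(1)\}t'a_gK_*^{1/2}$ and $\Delta_*/\Delta=1+o_P(1)$. The two priors therefore give probability tending to one to $\mathcal P_0$ and $\mathcal P_1(t)$, respectively.

For the remaining means, take $\mu_i=\theta+r(\zeta_i-\bar\zeta)$ with independent $\zeta_i\sim N_p(0,I_p)$. The data are equivalent to $X$ together with the contrasts $y_i-y/g$. These contrasts equal $rn^{1/2}(\zeta_i-\bar\zeta)$ plus a random shift that lies in the same subspace and does not involve $r$ or the $\zeta_i$. For fixed $p$, deleting that shift changes the joint law of the data by a total variation distance that tends to zero as $r\to\infty$. Choosing $r$ large enough for each $p$, we may thus regard $\varphi$ as a randomized test based on $X$, with an error of $o(1)$.

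By (6), given $(\Xi,F,f)$, the rows of $X$ are independent and centered Gaussian with covariance

$$C(\Gamma,f)+h(\delta/g)\iota\iota^T,\qquad C(\Gamma,f)=I+[g^{-1/2}f,F]^T\,\Gamma\,[g^{-1/2}f,F].$$

Denote the marginal law of $X$ by $Q_h$.

*Step 2: an identity.* Put $m=Mf/V$, and define

$$\Xi'=\Xi-p\delta D^{-1/2}mm^TD^{-1/2},\qquad\Gamma'=\Gamma(\Xi'),\qquad f'=f+\delta\Gamma'^{-1}m .$$

We have $\|m\|^2\le\|M\|/V$. Lemma 1 therefore gives

$$\delta=O(g^2p^{-1/2}),\qquad\delta\|m\|^2=O_P(g^2p^{-1/2}). \tag{9}$$

It follows from (C-i) that

$$\|\Xi'-\Xi\|_F\le p\delta\|m\|^2/\lambda=o_P(g^{-2}). \tag{10}$$

In particular, $\Gamma'=\Gamma-\delta mm^T$ with probability tending to one. On this event,

$$C(\Gamma,f)+\frac{\delta}{g}\big(1+\delta m^T\Gamma'^{-1}m\big)\iota\iota^T=C(\Gamma',f')+\frac{\delta}{V}vv^T. \tag{11}$$

To check (11), let $a=g/V=1-m^Tf$, so that $V^{-1/2}v=(g^{-1/2}a,\,-m^TF)^T$. The three distinct blocks of (11) reduce to

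$$\Gamma=\Gamma'+\delta mm^T,\qquad\Gamma f=\Gamma'f'-\delta am,$$

$$f^T\Gamma f+\delta+\delta^2m^T\Gamma'^{-1}m=f'^T\Gamma'f'+\delta a^2 .$$

Each follows by substitution.

The term $b\,\iota\iota^T$ in (11), where $b=\delta^2m^T\Gamma'^{-1}m/g$, is negligible. Indeed, adding it to a covariance matrix that is at least $I$ changes the law of $p$ independent rows by at most $bp^{1/2}$ in total variation, by Pinsker's inequality. By (9),

$$bp^{1/2}=O_P(g^3p^{1/2}/\lambda)=o_P(1).$$

*Step 3: the change of variables is negligible.* We show that the laws of $(\Xi',F,f')$ and $(\Xi,F,f)$ differ by $o(1)$ in total variation.

Given $(F,f)$, the map $\Xi\mapsto\Xi'$ is a translation of independent Gaussian variables with standard deviation $g^{-2}$. By (10), it changes the joint law by $o(1)$.

Now hold the first two coordinates fixed, and consider the map $f\mapsto f+\Psi(f)$, where

$$\Psi(f)=\delta\Gamma'^{-1}\frac{Mf}{g+f^TMf}.$$

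The derivative of $Mf/(g+f^TMf)$ is $M/V-2Mff^TM/V^2$, which has norm at most $3\|M\|/g$. Hence $\Psi(0)=0$, and $\Psi$ has Lipschitz constant at most

$$l=\frac{3\delta p\|M\|}{\lambda g}=O_P(g^3p^{1/2}/\lambda)=o_P(1/q).$$

When $l<1/2$, the map is a diffeomorphism. With $\phi$ the $N_q(0,I_q)$ density,

$$\frac{\phi(f+\Psi(f))\,\big|\det\{I_q+\nabla\Psi(f)\}\big|}{\phi(f)}=\exp\{O(l\|f\|^2+lq)\}=1+o_P(1).$$

The total variation distance caused by this map is the expectation of the positive part of one minus this ratio, so it tends to zero. Composing the two maps proves the claim.

*Step 4: comparison with a chi-squared problem.* Let $Q_h'$ be the mixture, over the original law of $(\Xi,F,f)$, of $p$ independent centered Gaussian rows with covariance

$$C(\Gamma',f')+h(\delta/V)vv^T .$$

Step 3 shows that $Q_0'$ is within $o(1)$ of $Q_0$ in total variation. Step 2 shows the same for $Q_1'$ and $Q_1$.

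Given $(\Xi,F,f)$, whitening reduces the comparison of these two covariances to testing $\chi_p^2$ against $(1+\gamma)\chi_p^2$, where

$$\gamma=(\delta/V)\,v^TC(\Gamma',f')^{-1}v\le\delta/V .$$

For $d>0$, let $\omega_d(x)$ be the greatest power at level $x$ in this problem when $\gamma=d(2/p)^{1/2}$. It is increasing in $d$, increasing and concave in $x$, and converges to $\Phi(d-z_x)$. Jensen's inequality gives

$$E_{Q_1'}\varphi\le\omega_d(E_{Q_0'}\varphi)+P(t'ga_g/V>d).$$

Since $E_{Q_0'}\varphi\le\alpha+o(1)$, we obtain

$$\limsup\ \inf_{\mathcal P_1(t)}E\varphi\le\Phi(d-z_\alpha)+\limsup P(t'ga_g/V>d). \tag{12}$$

If $n\ge k+2$, the last term vanishes for $d>t'$ by Lemma 1. Letting $d$ and $t'$ decrease to $t$ proves the first statement.

If $n=k+1$, take $t'=2t$ and $d=t^{1/2}$. Since $ga_g/V=O_P(1)$, the right side of (12) tends to $\alpha$ as $t\to0$. ∎

### Proof of Theorem 2

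Let $[U,u]$ be a uniformly distributed $p\times(q+1)$ matrix with orthonormal columns. Set $B=UD^{1/2}$ and $\mu_i=\theta$ for all $i$. Under $h=0$, take $\beta=0$. Under $h=1$, take $\beta=\sigma u$, where $\sigma^2=ta_gg(2p)^{1/2}$. These parameters lie in $\mathcal P_0$ and $\mathcal P_1(t)$, respectively.

The vectors (2) are equivalent to

$$\Big[y,\ \sum_iY_i\Big]=\beta\iota^T+BZ+g^{1/2}E',$$

where $\iota$ now has length $n$, and $Z$ and $E'$ are independent standard Gaussian matrices of sizes $q\times n$ and $p\times n$. The law of $\beta\iota^T+BZ$ is invariant under rotations of $\mathbb R^p$. It is therefore obtained, by a kernel that does not depend on $h$, from the law of the Gram matrix

$$Z^TDZ+h\sigma^2\iota\iota^T .$$

Now $Z^TDZ$ is the sum of $d_1S$ and an independent matrix, where $S$ is an $n\times n$ standard Wishart matrix with $g$ degrees of freedom. The Schur complement $1/(S^{-1})_{11}$ is $\chi^2_{g-n+1}$ and is independent of the entries of $S$ other than $S_{11}$. Adding $\sigma^2\iota\iota^T/d_1$ to $S$ only translates this variable. Its density is unimodal, with maximum $O(g^{-1/2})$.

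The total variation distance between the two laws of (2) is thus

$$O\left(\frac{\sigma^2}{d_1g^{1/2}}\right)=O\left(\frac{ta_g(gp)^{1/2}}{d_1}\right)=o(1),$$

which proves the result. ∎

### Proof of Theorem 3

Let $\mathcal S$ and $\hat{\mathcal S}$ be the ranges of $\mathrm{diag}(1,\Pi_1,\dots,\Pi_g)$ and $\mathrm{diag}(1,\hat\Pi_1,\dots,\hat\Pi_g)$. Both have dimension $q+1$. For a vector $c$ with first coordinate $c_0$, put

$$s(c)=g^{-1/2}c_0\beta+BGc .$$

By (4) and (6),

$$\hat T=\min_{c\in\hat{\mathcal S},\ \|c\|=1}\big\{\|s(c)\|^2+2s(c)^T\mathcal Ec+c^TWc\big\}. \tag{13}$$

We may restrict the minimum to $c^Tv\ge0$.

The space $\mathcal S$ is the orthogonal sum of the row space of $G$ and the line through $v$. Let $x(c)$ be the norm of the projection of $c$ onto that row space. Since $GG^T\ge FF^T$, we have

$$\|Gc\|^2\ge x(c)^2/\|M\|.$$

A unit vector in $\hat{\mathcal S}$ is within distance $\rho$ of $\mathcal S$. Hence, for the vectors in (13),

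$$\|c-v\|\le2^{1/2}\{x(c)+\rho\},\qquad|c^TWc-v^TWv|\le3\|W\|\{x(c)+\rho\}. \tag{14}$$

Lemmas 2 and 3 give $\rho\|W\|=o_P(p^{1/2})$.

*Size.* The matrix $G$ has $q$ rows, so $\hat{\mathcal S}$ contains a unit vector $c$ with $Gc=0$. Under $H_0$, this vector has $s(c)=0$ and $x(c)=0$. Therefore

$$\hat T\le v^TWv+o_P(p^{1/2}).$$

Lemmas 2 and 3 give the size bound.

*Power.* Suppose that $\theta\ne0$. Projecting $s(c)$ by $A$ gives

$$\|s(c)\|^2\ge c_0^2\|A\beta\|^2/g .$$

The squared sine of the angle between $\beta$ and the column space of $B$ is $\Delta_*/\Delta$. Conditions (C-iii) and (C-iv) thus give

$$\|s(c)\|^2\ge\|BGc\|^2/C_0\ge\lambda_0x(c)^2/C_0 .$$

Let $P$ project onto the span of $\beta$ and the columns of $B$. This projection is nonrandom and has rank at most $q+1$, so $\|P\mathcal E\|^2=O_P(g^2)=o_P(p^{1/2})$. For fixed $\epsilon\in(0,1/5)$,

$$2s(c)^T\mathcal Ec\ge-\epsilon\|s(c)\|^2-\|P\mathcal E\|^2/\epsilon .$$

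By (7) and Lemma 3, we also have

$$\frac{\epsilon\lambda_0x(c)^2}{C_0}-3\|W\|x(c)\ge-\frac{9C_0\|W\|^2}{4\epsilon\lambda_0}=-o_P(p^{1/2}).$$

Combining these inequalities with (14), the expression in (13) is, uniformly in $c$, at least

$$v^TWv+(1-3\epsilon)\frac{c_0^2\|A\beta\|^2}{g}+\frac{\epsilon\lambda_0x(c)^2}{C_0}-o_P(p^{1/2}). \tag{15}$$

The first coordinate of $v$ is $v_0=(g/V)^{1/2}$. Lemma 1 gives $v_0^{-2}=O_P(g)$, so $\rho=o_P(v_0)$. With probability tending to one, every $c$ falls into one of the following cases.

- If $x(c)\le\epsilon v_0/2$, then (14) gives $c_0\ge(1-\epsilon)v_0$. The second term of (15) is at least $(1-5\epsilon)\|A\beta\|^2/V$.
- Otherwise, the third term is at least $L_pp^{1/2}$, where $L_p=\epsilon^3\lambda_0v_0^2/(4C_0p^{1/2})$. By (7), $L_p\to\infty$ in probability.

Consequently,

$$\hat T\ge v^TWv+\min\big\{(1-5\epsilon)\|A\beta\|^2/V,\ L_pp^{1/2}\big\}-o_P(p^{1/2}).$$

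Finally,

$$\frac{\|A\beta\|^2}{V\{2\,\mathrm{tr}(\bar\Omega^2)\}^{1/2}}=\frac{ga_g}{V}\cdot\frac{\Delta_*}{a_gK_*^{1/2}} .$$

Let $n\ge k+2$. Along any subsequence on which $\Delta_*/(a_gK_*^{1/2})$ converges to some $t\in[0,\infty]$, Lemmas 1 to 3 show that the lower limit of the power is at least $\Phi\{(1-5\epsilon)t-z_\alpha\}$. Letting $\epsilon\to0$ proves the power bound.

For $n=k+1$, we have $V/(ga_g)=O_P(1)$. Hence $\hat T/p^{1/2}\to\infty$ in probability whenever $\Delta_*/(a_gK_*^{1/2})\to\infty$. ∎
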